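# Semi-bandits with sparse outcomes: minimax regret for arbitrary rewards and correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study combinatorial semi-bandits with $n$ arms and actions of size at most $m$, where the reward is any known bounded function of the observed outcomes and the outcomes have any joint distribution. In this generality, the actions may have to be explored one by one. We show that sparsity removes this obstacle. If at most $s$ outcomes are nonzero in each round, regret $O(6^s\sqrt{nT\log|\mathcal A|})$ against the best action is achievable on every action space $\mathcal A$, even for adversarial outcomes. We then determine the minimax regret at every horizon, up to a factor $2^{O(s\wedge m)}m\log(nT)$. It is a staircase: phases of growth $T,T^{2/3},T^{3/5},\dots$ alternate with plateaus at $n,n^2,n^3,\dots$ before the rate $\sqrt T$ takes over. Finally, we give an algorithm that needs no sparsity bound. Its logarithmic regret is governed by the factorial moments of the number of nonzero outcomes, and we prove a lower bound in terms of the same moments.

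## 1. Introduction

A large decision problem can be learned quickly only if trying one decision says something about the others. In combinatorial bandits, this is usually ensured by assuming additive rewards or independent outcomes. We show that sparsity of the outcomes can replace both assumptions.

In a *combinatorial semi-bandit*, there are $n$ arms and an action space $\mathcal A$ of sets of at most $m$ arms. In round $t$, the agent picks $A_t\in\mathcal A$ and observes the outcomes $X_{i,t}$ for $i\in A_t$. For the reward $\sum_{i\in A_t}X_{i,t}$, Perrault, Perchet and Valko (2020) gave an algorithm that adapts to the covariance of the outcomes. They also introduced the stochastic model of *$s$-sparse outcomes*, where at most $s$ coordinates of $X_t$ are nonzero. For a small gap $\Delta$, they showed that the regret in this model is of order $s(s\wedge m)\log(T)/\Delta$, up to a factor $\log^2(m+1)$. Their examples are users who like few products and networks with few simultaneous failures.

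**Limitations of the results of Perrault et al. (2020).** Write $r\triangleq s\wedge m$.

(i) The reward must be a sum. In both examples, a natural objective is of another kind. A recommendation succeeds if some displayed item is liked, which is the *click reward* $\mathbb I\{\exists i\in A:X_i\ne0\}$. A packet arrives if nothing on its path fails, which is the *delivery reward* $\mathbb I\{\forall i\in A:X_i=0\}$.

(ii) For such rewards, means and covariances do not determine the best action. Without sparsity, dependence of order $m$ can force the agent to examine all $\binom nm$ sets (Simchowitz et al., 2016).

(iii) One can linearize the reward by creating an arm for each set of at most $r$ arms. The resulting bounds involve the number of new arms, about $n^r$, and are vacuous until $T$ exceeds it.

**Contributions.** We allow any known reward in $[0,1]$, any action space and any dependence between arms. Under sparsity alone, we prove regret $O(6^s\sqrt{nT\log|\mathcal A|})$, with no approximation factor. For fixed $s$ and $m$, the regret is therefore sublinear after about $n$ rounds instead of $n^r$.

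Our main result identifies the minimax regret. Define

$$a_k\triangleq\sqrt{\tbinom skT},\qquad b_k\triangleq\tbinom nk\wedge\Big(\tbinom s{k-1}T\Big)^{\frac k{2k-1}},\qquad \Lambda\triangleq\sum_{k=1}^r(a_k+b_k).$$

The minimax regret is $T\wedge\Lambda$, up to a factor $2^{O(r)}m\log(nT)$, for both stochastic and adversarial outcomes (Corollary 1). The term $a_k$ is the cost of estimating interactions of order $k$, and $b_k$ is the cost of finding them. For $s=3$ and fixed $m\ge3$, ignoring logarithms, the result reads as follows.

| Range of $T$ | $[1,n]$ | $[n,n^{3/2}]$ | $[n^{3/2},n^3]$ | $[n^3,n^{10/3}]$ | $[n^{10/3},n^5]$ | $[n^5,n^6]$ | $[n^6,\infty)$ |
|---|---|---|---|---|---|---|---|
| Regret | $T$ | $n$ | $T^{2/3}$ | $n^2$ | $T^{3/5}$ | $n^3$ | $\sqrt T$ |

The main new tool is an optimistic reward estimator. A set of arms can be jointly nonzero only when its subsets are, so a rarely played set can be monitored through a well-chosen subset that is played more often.

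We also treat distributions with no known sparsity bound. There, the factorial moments of the number of nonzero outcomes play the role that the covariance matrix plays for linear rewards.

**Prior work on semi-bandits.** Regret bounds that depend on correlations are known for linear rewards (Degenne and Perchet, 2016; Perrault et al., 2020; Zhou et al., 2024). General rewards have been treated for independent arms (Chen et al., 2016), as have cascading models (Kveton et al., 2015). For correlated clicks, Radlinski et al. (2008) and Streeter and Golovin (2008) compete with a fraction $1-1/e$ of the optimum. With bandit feedback, Chen, Han and Wang (2021) show that polynomial rewards of degree $d$ have adversarial regret of order $\sqrt{n^dT}$. Simchowitz et al. (2016) ask whether low-order statistics can replace exhaustive search for favorable dependent distributions. We show that they can for every sparse distribution and every reward.

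**Sparse bandits.** Sparse outcomes were studied in adversarial bandits by Kwon and Perchet (2016) and Bubeck et al. (2018), and in contextual bandits by Erez et al. (2024). Besides Perrault et al. (2020), the closest work is that of Erez and Koren (2025). They prove regret $\widetilde O(|\Pi|+\sqrt{smT\log|\Pi|})$ for sparse semi-bandits with a policy class $\Pi$; see also Erez et al. (2026) for sample complexity. These results concern additive rewards.

We borrow the mixed entropy and log-barrier regularizer from Bubeck et al. (2018) and Erez et al. (2024). Optimistically biased estimates go back to Auer et al. (2002). Pruning a set through its subsets, and the notion of a border, come from frequent itemset mining (Agrawal and Srikant, 1994; Toivonen, 1996).

## 2. Some technical background

For $x\in\mathbb R^n$, the arms in $S(x)\triangleq\{i:x_i\ne0\}$ are called *active*. We write $x_W$ for $x$ with the coordinates outside $W$ set to zero. Let $\mathcal U$ be the family of all subsets of actions. We assume $|\mathcal A|\ge2$ and put $L\triangleq\log|\mathcal A|$, so that $L\le m\log(n+1)$.

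Each action $A$ has a known measurable reward $f_A:\mathbb R^n\to[0,1]$ with $f_A(x)=f_A(x_A)$. The horizon $T$ is known, and the regret is

$$R_T\triangleq\max_{A\in\mathcal A}\ \mathbb E\Big[\sum_{t=1}^T\big(f_A(X_t)-f_{A_t}(X_t)\big)\Big].$$

Outcomes are *stochastic* if the $X_t$ are i.i.d. They are *adversarial* if $X_t$ may depend arbitrarily on the past, but not on the agent's random draw in round $t$. Put $S_t\triangleq S(X_t)$. Sections 3 and 4 make the following assumption.

**Assumption 1 (sparse outcomes).** There is a known $s\in[n]$ such that $|S_t|\le s$ for all $t$.

For $U\subseteq A$, define the *interaction*

$$c_{A,U}(x)\triangleq\sum_{W\subseteq U}(-1)^{|U\setminus W|}f_A(x_W).$$

It depends only on $x_U$, so it can be computed whenever the played action contains $U$. If some $i\in U$ is inactive, the terms with and without $i$ cancel. This and Möbius inversion give

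$$|c_{A,U}(x)|\le2^{|U|}\,\mathbb I\{U\subseteq S(x)\},\qquad f_A(x)=\sum_{U\subseteq A\cap S(x)}c_{A,U}(x).\tag{1}$$

## 3. Lower bound

Every term of $\Lambda$ is already needed for the two rewards of the introduction.

**Theorem 1.** *Let $k\in[r]$ and $n\ge2k$. For any policy and any $T\ge1$, there is an instance with actions of size $k$ and stochastic binary $s$-sparse outcomes on which*

$$R_T\ge\frac1{32}\max\big\{6^{-k}(T\wedge a_k),\ 44^{-k}(T\wedge b_k)\big\}.$$

*The reward is the click reward if $k$ is odd, and the delivery reward if $k$ is even.*

The proof is in Appendix A. To see where $k/(2k-1)$ comes from, take $s=k$ and let an action choose one arm from each of $k$ groups of size $N$. A background distribution activates random arms in at most $k-1$ groups. We add probability $\varepsilon$ to the event that one hidden action is entirely active, and compensate so that none of its proper subsets changes distribution. The compensation uses mass from sets of size $k-1$, which limits $\varepsilon$ to about $N^{-(k-1)}$. Finding the hidden action then takes $N^k/\varepsilon=N^{2k-1}$ rounds and costs $N^k$.

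Theorem 1 also shows that an exponential dependence on $s$ is unavoidable. For $100\le s\le m$ and large $T$, taking $k=\lfloor s/100\rfloor$ gives $R_T\ge(5/3)^k\sqrt T/32$.

**Remark 1.** Semi-bandit feedback is essential for the upper bounds below. Suppose the agent orders its action and learns only the position of the first active arm, as in cascading bandits. For $k$ and $n$ as in Theorem 1 and large $T$, the worst-case regret is then at least $\frac1{16}\sqrt{2^{-k}\lfloor n/k\rfloor^{k-1}T}$ (Appendix A).

## 4. Main algorithm and the guarantees

For a distribution $p$ on $\mathcal A$, let $p[U]\triangleq\sum_{A\supseteq U}p(A)$. By (1), dividing each observed interaction by $p[U]$ gives unbiased estimates of all rewards. These estimates are huge when $p[U]$ is small, and there are too many sets $U$ to keep every $p[U]$ large.

We therefore fix a threshold $\gamma$ and drop the interactions with $p[U]<\gamma$. This changes the reward of $A$ only if the active part of $A$ contains a minimal dropped set $V$. We may fail to observe that $V$ is active. However, each *facet* of $V$, meaning $V$ with one arm removed, is played with probability at least $\gamma$. We choose one facet as the *witness* of $V$. Whenever the witness is seen to be active, the actions containing $V$ receive a bonus.

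The bonus must be small on average under $p$, so no witness should serve too many sets. The next lemma, proved in Appendix B, provides such a choice.

**Lemma 1.** *Let $\mathcal V$ be a family of $k$-sets with $p[V]<\gamma$ for all $V\in\mathcal V$. One can assign a facet $\phi(V)$ to each $V\in\mathcal V$ so that, for every $U$,*

$$\mathbb P_{A\sim p}\big(\exists V\in\mathcal V:\ V\subseteq A,\ \phi(V)=U\big)\le\lambda_k\triangleq(n\gamma)\wedge(m\gamma)^{1-1/k}.$$

For long horizons, it becomes cheaper to monitor all sets of a given size directly. The algorithm does this for the sizes in a set $J\subseteq[r]$, using a log-barrier. Let $\mathcal U_J\triangleq\{U\in\mathcal U:|U|\in J\}$ and

$$\Psi(p)\triangleq\frac1\eta\sum_{A\in\mathcal A}p(A)\log p(A)-\beta\sum_{U\in\mathcal U_J}\log p[U],\qquad\eta\triangleq\frac\gamma{2\cdot6^r},\quad\beta\triangleq2\cdot3^r.$$

> **Algorithm 1** (exponential weights with witnesses)
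>
> **Input:** $\gamma\in(0,1]$ and $J\subseteq[r]$. In each round $t$:
>
> 1. Let $p_t$ maximize $\langle p,\sum_{v<t}\hat g_v\rangle-\Psi(p)$ over distributions on $\mathcal A$.
> 2. Let $\mathcal K_t=\{U\in\mathcal U:p_t[U]\ge\gamma\}$. Let the *border* $\mathcal B_t$ consist of the inclusion-minimal sets of $\mathcal U\setminus\mathcal K_t$ that have size at most $r$.
> 3. For $V\in\mathcal B_t$ with $|V|\in J$, set $\phi_t(V)=V$. For each $k\in[r]\setminus J$, define $\phi_t$ on the $k$-sets of $\mathcal B_t$ by Lemma 1. Put
> $$w_t(A,U)=\mathbb I\{\exists V\in\mathcal B_t:\ V\subseteq A,\ \phi_t(V)=U\}.$$
> 4. Play $A_t\sim p_t$, and for every $A\in\mathcal A$ set
> $$\hat g_t(A)=\sum_{U\subseteq A\cap A_t\cap S_t}\frac{c_{A,U}(X_t)\,\mathbb I\{U\in\mathcal K_t\}+3^rw_t(A,U)}{p_t[U]}.$$

The following guarantee is proved in Appendix C.

**Theorem 2.** *Let the outcomes be adversarial and satisfy Assumption 1. Let the action space and the rewards be arbitrary.*

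*(a) Put $\Phi_-\triangleq\sum_{j=0}^{r-1}\binom sj$. With $J=\emptyset$ and $\gamma=\sqrt{2^rL/(6n\Phi_-T)}$, Algorithm 1 satisfies*

$$R_T\le1+10\sqrt{18^r\,\Phi_-\,nTL}\le1+10\cdot6^s\sqrt{nTL}.$$

*(b) With $J=\{k\in[r]:b_k=\binom nk\}$ and $\gamma=1/\Lambda$, it satisfies*

$$R_T\le6^r(2L+\log T+m+6)\,\Lambda.$$

For fixed $s$ and $m$, part (a) is tight up to $\sqrt{\log n}$ at each horizon $T=n^{2k-1}$ with $k\in[r]$. Part (b) is tight at every horizon. Indeed, applying Theorem 1 to the largest of the $2r$ terms of $\Lambda$ gives the following.

**Corollary 1.** *Let $n\ge2r$. Let $R_T^*$ be the minimax regret for $s$-sparse outcomes, in the worst case over rewards and over action spaces with actions of size at most $m$. For stochastic as well as adversarial outcomes,*

$$\frac{T\wedge\Lambda}{64\,r\,44^r}\le R_T^*\le6^r\big(2m\log(n+1)+\log T+m+6\big)\,(T\wedge\Lambda).$$

## 5. Application to unknown sparsity

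We now drop Assumption 1 and consider stochastic outcomes with an unknown law. Let $S$ be the random active set, and define

$$\nu_U\triangleq\mathbb P(U\subseteq S),\qquad H\triangleq\sum_{k=1}^m\mathbb E\binom{|S|}k=\sum_{1\le|U|\le m}\nu_U.$$

For $s$-sparse outcomes, $H\le2^s$. If the arms are active independently given a latent user, with probabilities summing to at most $s$, then $H\le e^s$. Let $\Delta(A)$ be the gap in mean reward between a best action and $A$, and let $\Delta$ be the smallest positive gap.

### 5.1 Lower bound

Call a law on $\{0,1\}^n$ *decreasing* if $\mathbb P(S=R')\ge\mathbb P(S=R)$ whenever $R'\subseteq R$. Every mixture of product laws with activation probabilities at most $1/2$ is decreasing. Call a policy *consistent* if $R_T=o(T^a)$ for all $a>0$ and all laws on $\{0,1\}^n$.

**Theorem 3.** *Fix any decreasing law with $H>0$, and let $\Delta$ be small enough. There are actions of size at most $m$ and rewards, with all positive gaps equal to $\Delta$, for which every consistent policy satisfies*

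$$\liminf_{T\to\infty}\frac\Delta{\log T}R_T\ge\frac H{m\,2^{m+6}}.$$

The proof is in Appendix D. The bound applies to each decreasing law separately. Within this class, no law with large $H$ is easy for all rewards.

### 5.2 An adaptive approach

We use Bernstein confidence bounds, in the manner of Audibert et al. (2009), and cap each interaction by the frequencies of its subsets. Let $\ell\triangleq\log(2^{m+2}|\mathcal A|T^2)$. In a given round, let $N_U$ be the number of earlier actions that contained $U$. Let $\bar c_{A,U}$ and $\bar\nu_U$ be the averages of $c_{A,U}(X)$ and $\mathbb I\{U\subseteq S\}$ over those rounds. Define

$$\xi_U\triangleq\ell/N_U,\qquad\nu_U^+\triangleq2\bar\nu_U+6\xi_U,\qquad c^+_{A,U}\triangleq\bar c_{A,U}+2^m\Big(\sqrt{2\nu_U^+\xi_U}+2\xi_U\Big).$$

All three are $+\infty$ when $N_U=0$.

> **Algorithm 2** (upper confidence bounds with subset caps)
>
> In each round, play an action maximizing
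> $$I(A)\triangleq f_A(0)+\sum_{\emptyset\ne U\subseteq A}\Big(c^+_{A,U}\wedge\min_{\emptyset\ne W\subseteq U}2^m\nu_W^+\Big).$$

Put $\varepsilon\triangleq\Delta/(8\cdot4^m)$. Call a nonempty $U\in\mathcal U$ a *candidate* if $\nu_W\ge\varepsilon$ for all $W\subsetneq U$. Let $M$ be the number of candidates.

**Theorem 4.** *For every law, action space and reward, Algorithm 2 satisfies*

$$R_T\le1152\cdot16^m\,\ell\,\Big(\frac H\Delta+M\log\frac e\Delta\Big),\qquad M\le|\mathcal U|\wedge n\Big(1+\frac H\varepsilon\Big).$$

The proof is in Appendix E. As $\Delta\to0$, the first term dominates and matches Theorem 3 up to $2^{O(m)}$. For every gap, the second term is at most linear in $n$ for given $H$ and $\ell$, although there may be about $n^m$ interactions.

## 6. Implementation details

Algorithm 2, and Algorithm 1 with $J=\emptyset$, take time polynomial in $n$, $|\mathcal A|$ and $2^m$ per round. The witnesses are found by the greedy procedure of Appendix B. When $J\ne\emptyset$, the first step of Algorithm 1 is a concave program in $|\mathcal A|$ variables.

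A running time polynomial in $n$ and $m$ cannot be expected in general. Take the click reward on all $m$-sets, and let $S$ be a uniformly random edge of a graph, so that $s=2$. An efficient policy with the regret of Theorem 2(a) would then solve vertex cover in randomized polynomial time.

## 7. Discussion

With sparse outcomes, every bounded reward can be learned at the rate $\sqrt{nT\log|\mathcal A|}$, up to a factor depending only on $s$, whatever the correlations. The minimax rate shows that the cost of finding interactions can dominate the cost of estimating them until $T\approx n^{2r}$. An asymptotic analysis for small gaps does not see this range.

Our bounds do not improve on those of Perrault et al. (2020) for linear rewards. The best base of the exponential factor and the exact dependence on $m$ remain open. In particular, we do not know whether $\sqrt{\log|\mathcal A|}$ can be removed from Theorem 2(a).

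## Appendix A. Proof of Theorem 1

We identify a binary outcome with its active set. Let $z$ and $z+\delta$ be probability vectors with $|\delta_j|\le z_j/2$ whenever $z_j>0$. Since $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$ and $\sum_j\delta_j=0$,

$$\mathrm{KL}(z\,\|\,z+\delta)\le\sum_{j:z_j=0}\delta_j+\sum_{j:z_j>0}\frac{\delta_j^2}{z_j}.\tag{2}$$

**Step 1: The instances.** Take integers $N\ge2$ and $1\le d\le N$ with $kN\le n$ and $kd\le s$. Put $\theta=d/(2N)\le1/2$. Form $k$ disjoint groups of $N$ arms. The actions are the $N^k$ sets with one arm in each group. Let $\pi_l$ be the law obtained by drawing a uniform $d$-subset of group $l$ and keeping each of its elements independently with probability $1/2$. Each arm of the group is then active with probability $\theta$.

Fix an action $A=\{i_1,\dots,i_k\}$, with $i_l$ in group $l$. The events "$i_l$ is drawn and kept" and "$i_l$ is drawn and dropped" are disjoint, and each has probability $\theta$. Let $\sigma_l$ be the conditional law given the first event minus the conditional law given the second. Then $|\sigma_l|\le\pi_l/\theta$, the total mass of $\sigma_l$ is zero, and $\sigma_l(j\in S)=\mathbb I\{j=i_l\}$.

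For $I\subseteq[k]$, let $\pi_I$ and $\sigma_I$ be the products over $l\in I$, with all other arms inactive. Then $|\sigma_I|\le\theta^{-|I|}\pi_I$, and for every $U\in\mathcal U$,

$$\sigma_I(U\subseteq S)=\mathbb I\big\{U=\{i_l:l\in I\}\big\}.$$

We use two pairs consisting of a law $P$ and a signed measure $\tau$. Below, $\delta_A$ is the point mass at $S=A$.

$$\text{(I)}\qquad P=\pi_{[k]},\qquad\tau=\sigma_{[k]},\qquad0<\varepsilon\le\theta^k/2;$$

$$\text{(II)}\qquad P=\frac1{2^k-1}\sum_{I\ne[k]}\pi_I,\qquad\tau=\delta_A-\sum_{I\ne[k]}\sigma_I,\qquad0<\varepsilon\le2^{-k-1}\theta^{k-1}.$$

Pair (I) is a sparse version of the planted construction of Simchowitz et al. (2016).

In both cases, $\tau(U\subseteq S)=\mathbb I\{U=A\}$ for all $U\in\mathcal U$. Taking $U=\emptyset$ shows that $\tau$ has total mass zero. By the bounds on $\varepsilon$, the measure $Q=P+\varepsilon\tau$ is a probability law on sets of size at most $s$. For any action $B$ and any $W\subseteq B$, inclusion–exclusion gives

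$$\tau(S\cap B=W)=(-1)^{k-|W|}\,\mathbb I\{B=A\}.\tag{3}$$

So only the feedback of $A$ differs between $P$ and $Q$. Under $P$, all actions have the same mean reward. Under $Q$, equation (3) with $W=\emptyset$ shows that the mean reward of $A$ is larger by $\varepsilon$, for the reward specified in the theorem.

**Step 2: Divergences.** Let $z_W=P(S\cap A=W)$, and let $\kappa$ be the KL divergence from the law of $S\cap A$ under $P$ to its law under $Q$.

In case (I), $z_W=\theta^{|W|}(1-\theta)^{k-|W|}\ge2\varepsilon$. By (2), $\kappa\le\varepsilon^2(\theta(1-\theta))^{-k}$.

In case (II), $z_A=0$. For $W\ne A$, the component of $P$ indexed by the groups meeting $W$ gives $z_W\ge2^{-k}\theta^{k-1}\ge2\varepsilon$. By (2), $\kappa\le\varepsilon+(2^k-1)\varepsilon/2\le2^k\varepsilon$.

The law $P$ does not depend on $A$. Choose $A$ to be the action played least often in expectation under $P$, hence at most $T/N^k\le T/2$ times. Suppose $T\kappa\le N^k/8$. By the chain rule, the divergence between the laws of the two histories is at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. So $A$ is played at most $3T/4$ times in expectation under $Q$, and

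$$T\kappa\le N^k/8\quad\Longrightarrow\quad R_T\ge\varepsilon T/4\ \text{ under }Q.\tag{4}$$

**Step 3: The term $a_k$.** Use (I) with $d=\lfloor s/k\rfloor$ and $N=d\vee2$, so that $kN\le s\vee2k\le n$. Then $\theta\in\{1/4,1/2\}$ and $\kappa\le6^k\varepsilon^2$. Also $\binom sk\le(es/k)^k\le(6N)^k$. Taking

$$\varepsilon=\frac{4^{-k}}2\wedge\sqrt{\frac{N^k}{8\cdot6^kT}}$$

in (4) gives $R_T\ge6^{-k}(T\wedge a_k)/12$.

**Step 4: The term $b_k$.** Use (II) with $\varepsilon=2^{-k-3}\big(\theta^{k-1}\wedge(N^k/T)\big)$. By (4),

$$R_T\ge2^{-k-5}\big((\theta^{k-1}T)\wedge N^k\big).$$

Let $y=(T\wedge b_k)^{1/k}$. By the definition of $b_k$, we have $1\le y\le en/k$ and $\binom s{k-1}T\ge y^{2k-1}$. Choose $N=2\vee\lfloor y/e\rfloor$ and $d=N\wedge\lfloor s/k\rfloor$. Then $kN\le n$ and $y/(2e)\le N\le2y$.

If $d=N$, then $\theta^{k-1}T\ge2^{-k}y^k$. Otherwise $\theta\ge s/(8ky)$. Since $\binom s{k-1}\le s^{k-1}/(k-1)!\le e^k(s/k)^{k-1}$, we then have

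$$\theta^{k-1}T\ge(8e)^{-k}\,y^{-(k-1)}\tbinom s{k-1}T\ge(8e)^{-k}y^k.$$

In both cases $R_T\ge(16e)^{-k}y^k/32$, and $16e<44$. ∎

**Proof of Remark 1.** Use (I) with $d=1$ and $N=\lfloor n/k\rfloor$. By (3), every proper subset of $A$ has the same law under $P$ and $Q$. For any ordering of $A$, only two feedback values therefore change probability: "only the last arm is active" and "no arm is active". By (2), the divergence of the feedback satisfies

$$\kappa\le\frac{\varepsilon^2}{\theta(1-\theta)^k}\le2^{k+1}N\varepsilon^2.$$

Apply (4) with $\varepsilon=\sqrt{N^{k-1}/(2^{k+4}T)}$, which is admissible for large $T$. ∎

## Appendix B. Proof of Lemma 1

A set $U$ is a facet of at most $n$ sets, so any assignment achieves the bound $n\gamma$. The second bound is trivial for $k=1$. Let $k\ge2$, and put

$$\theta=(m\gamma)^{1-1/k},\qquad D=\theta/\gamma,\qquad\text{so that}\quad D^{k-1}=m^{k-1}/\theta.$$

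Call a $(k-1)$-set $U$ *heavy* if $p[U]>\theta$, and *light* otherwise. Since $\sum_{|U|=k-1}p[U]\le m^{k-1}/(k-1)!$, there are at most $D^{k-1}/(k-1)!$ heavy sets.

Assign each $V$ that has a light facet to such a facet. For a light $U$, the event in the lemma implies $U\subseteq A$, so its probability is at most $\theta$.

The remaining sets have only heavy facets. We claim that in any nonempty family $\mathcal V'$ of such sets, some member has a facet contained in at most $D$ members. The argument is an elementary count of Kruskal–Katona type.

Suppose the claim fails, and fix $\{v_1,\dots,v_k\}\in\mathcal V'$. There are more than $D$ choices of $u_1$ with $\{u_1,v_2,\dots,v_k\}\in\mathcal V'$. For each, there are more than $D$ choices of $u_2$ with $\{u_1,u_2,v_3,\dots,v_k\}\in\mathcal V'$, and so on. This produces more than $D^{k-1}$ sequences $(u_1,\dots,u_{k-1})$, each of which lists a facet of a member. So there are more than $D^{k-1}/(k-1)!$ heavy sets, a contradiction.

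Now repeatedly pick a facet $U$ given by the claim, assign to it all remaining sets that contain it, and delete those sets. Each heavy $U$ is picked at most once and receives at most $D$ sets. By a union bound, its event has probability at most $D\gamma=\theta$. ∎

## Appendix C. Proof of Theorem 2

Let $\Phi=\sum_{j=0}^r\binom sj$. At most $\Phi$ members of $\mathcal U$ are contained in $S_t$. The entropy term gives $p_t$ full support, so $\hat g_t$ is well defined. The family $\mathcal K_t$ contains $\emptyset$ and is closed under taking subsets. Write $F_t(A)=f_A(X_t)$, and let $\mathbb E_t$ be the expectation over $A_t$ given the past and $X_t$.

**Step 1: Optimism.** Let $g_t=\mathbb E_t[\hat g_t]$. Fix $A$ and put $Z=A\cap S_t$, so that $|Z|\le r$. Since $w_t(A,U)=1$ implies $U\subseteq A$, equation (1) gives

$$g_t(A)-F_t(A)=3^rw-\sum_{U\subseteq Z,\ U\notin\mathcal K_t}c_{A,U}(X_t),\qquad\text{where }w=\sum_{U\subseteq S_t}w_t(A,U).$$

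If $Z\in\mathcal K_t$, the subtracted sum is empty. Otherwise $Z$ contains some $V\in\mathcal B_t$, hence also $\phi_t(V)$, and so $w\ge1$. The subtracted sum then has absolute value at most $\sum_{U\subseteq Z}2^{|U|}\le3^r\le3^rw$. In both cases,

$$0\le g_t(A)-F_t(A)\le2\cdot3^r\sum_{U\subseteq S_t}w_t(A,U).\tag{5}$$

**Step 2: Average bias.** A witness $U$ is of exactly one of two kinds.

- It is a border set with $|U|\in J$. Then $U\notin\mathcal K_t$ and $w_t(A,U)=\mathbb I\{U\subseteq A\}$, which has mean less than $\gamma$ under $p_t$.
- It is a facet of a border set of size $k\notin J$. Then $U\in\mathcal K_t$, and $w_t(A,U)$ has mean at most $\lambda_k$ by Lemma 1.

Averaging (5) over $A\sim p_t$ therefore gives

$$\langle p_t,g_t-F_t\rangle\le2\cdot3^r\Big(\gamma\Phi+\sum_{k\in[r]\setminus J}\tbinom s{k-1}\lambda_k\Big).\tag{6}$$

**Step 3: Stability.** For distributions $p,q$ of full support, the Bregman divergence of $\Psi$ is

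$$D_\Psi(q,p)=\frac{\mathrm{KL}(q\|p)}\eta+\beta\sum_{U\in\mathcal U_J}(x_U-1-\log x_U),\qquad x_U=\frac{q[U]}{p[U]}.$$

Each term is nonnegative. Take $p=p_t$ and $q=p_{t+1}$. Split $\hat g_t=g'+g''$, where $g'$ collects the terms with $U\in\mathcal K_t$.

The sum $g'(A)$ has at most $2^r$ terms. Each has absolute value at most $2\cdot3^r/p[U]\le2\cdot3^r/\gamma$, so $|\eta g'|\le1$. The variational formula for KL and the inequality $e^y\le1+y+y^2$ on $[-1,1]$ give

$$\langle q-p,g'\rangle-\frac{\mathrm{KL}(q\|p)}\eta\le\frac1\eta\log\langle p,e^{\eta g'}\rangle-\langle p,g'\rangle\le\eta\langle p,(g')^2\rangle.$$

By Cauchy–Schwarz,

$$g'(A)^2\le4\cdot18^r\sum_{U\subseteq S_t,\ U\in\mathcal K_t}\frac{\mathbb I\{U\subseteq A\}\,\mathbb I\{U\subseteq A_t\}}{p[U]^2}.$$

Each summand has mean one when $A$ and $A_t$ are drawn independently from $p$. Hence

$$\mathbb E_t\big[\eta\langle p,(g')^2\rangle\big]\le4\cdot18^r\eta\Phi=2\cdot3^r\gamma\Phi.$$

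Only witnesses of the first kind contribute to $g''$. Let $\mathcal O\subseteq\mathcal U_J$ be the family of those contained in $A_t\cap S_t$. Then $\mathbb E_t|\mathcal O|\le\gamma\Phi$ and $\langle q-p,g''\rangle=3^r\sum_{U\in\mathcal O}(x_U-1)$. Since $\beta=2\cdot3^r$,

$$\langle q-p,g''\rangle-\beta\sum_{U\in\mathcal O}(x_U-1-\log x_U)=3^r\sum_{U\in\mathcal O}(2\log x_U-x_U+1)\le3^r|\mathcal O|.$$

Here we used that $2\log x-x+1$ is maximal at $x=2$, where it is less than one. Adding the two parts,

$$\mathbb E_t\big[\langle p_{t+1}-p_t,\hat g_t\rangle-D_\Psi(p_{t+1},p_t)\big]\le3\cdot3^r\gamma\Phi.\tag{7}$$

**Step 4: Summation.** Let $G_t(p)=\langle p,\sum_{v<t}\hat g_v\rangle-\Psi(p)$. Since $p_t$ is an interior maximizer, $G_t(q)=G_t(p_t)-D_\Psi(q,p_t)$. Therefore

$$G_{t+1}(p_{t+1})-G_t(p_t)=\langle p_{t+1},\hat g_t\rangle-D_\Psi(p_{t+1},p_t).$$

Sum over $t$ and use $G_{T+1}(u)\le G_{T+1}(p_{T+1})$. For any $u$ of full support, this gives

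$$\sum_{t=1}^T\langle u-p_t,\hat g_t\rangle\le\Psi(u)-\Psi(p_1)+\sum_{t=1}^T\big(\langle p_{t+1}-p_t,\hat g_t\rangle-D_\Psi(p_{t+1},p_t)\big).\tag{8}$$

Fix a comparator $A$ and take $u=(1-1/T)\delta_A+p_1/T$. Then $u[U]\ge p_1[U]/T$ for all $U$, so

$$\Psi(u)-\Psi(p_1)\le L/\eta+\beta|\mathcal U_J|\log T.$$

By the left inequality in (5),

$$F_t(A)-\langle p_t,F_t\rangle\le1/T+\langle u-p_t,g_t\rangle+\langle p_t,g_t-F_t\rangle.$$

Summing, taking expectations and applying (6), (7) and (8), we obtain

$$R_T\le1+\frac{2\cdot6^rL}\gamma+2\cdot3^r|\mathcal U_J|\log T+3^rT\Big(5\gamma\Phi+2\sum_{k\in[r]\setminus J}\tbinom s{k-1}\lambda_k\Big).\tag{9}$$

**Step 5: Tuning.** For (a), we have $\gamma\le1$ because $\Phi_-\ge2^{r-1}$ and $L\le n$. Moreover $\lambda_k\le n\gamma$ and $\Phi\le(1+s)\Phi_-\le2n\Phi_-$. So (9) gives

$$R_T\le1+\frac{2\cdot6^rL}\gamma+12\cdot3^rn\Phi_-T\gamma=1+2\sqrt{24\cdot18^r\Phi_-nTL}.$$

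The second form of the bound follows from $\Phi_-\le2^s$ and $r\le s$.

For (b), we have $\Lambda\ge1$, $|\mathcal U_J|\le\Lambda$ and $\Phi T=T+\sum_ka_k^2\le2\Lambda^2$. For $k\notin J$,

$$T\tbinom s{k-1}\lambda_k\le b_k^{2-1/k}\cdot m\Lambda^{-(1-1/k)}\le mb_k.$$

So (9) gives

$$R_T\le1+\big(2\cdot6^rL+2\cdot3^r\log T+10\cdot3^r+2\cdot3^rm\big)\Lambda.$$

The claim follows from $2\cdot3^r\le6^r$. ∎

## Appendix D. Proof of Theorem 3

Let $P$ be the given law. Choose $k\in[m]$ with $\sum_{|U|=k}\nu_U\ge H/m$. The actions are $\emptyset$ and the $k$-sets $U$ with $\nu_U>0$. Assume that $\Delta\le\nu_U/16$ for all these $U$, and define

$$f_\emptyset=\tfrac12,\qquad f_U(x)=\tfrac12-\Delta+\tfrac14\big(\mathbb I\{U\subseteq S(x)\}-\nu_U\big).$$

These rewards lie in $[0,1]$. Under $P$, every nonempty action has gap $\Delta$.

Fix a nonempty action $U$ and define a signed measure by

$$\tau(S=R)=(-1)^{|U\setminus R|}\,P(S=R\cup U).$$

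Since $P$ is decreasing, $|\tau|\le P$. Flipping any coordinate in $U$ changes the sign of $\tau$. So $\tau$ has total mass zero, and its marginal on every action other than $U$ vanishes. For $W\subseteq U$, we have $\tau(S\cap U=W)=(-1)^{|U\setminus W|}\nu_U$.

Thus $Q=P+(8\Delta/\nu_U)\tau$ is a probability law. Under $Q$, the action $U$ has mean reward $1/2+\Delta$, and the feedback of every other action is unchanged. Since $P(S\cap U=W)\ge\nu_U$, inequality (2) bounds the divergence of the feedback of $U$ by $\kappa=2^{k+6}\Delta^2/\nu_U$.

We conclude as in Lai and Robbins (1985). Let $N$ be the number of plays of $U$. The chain rule and the Bretagnolle–Huber inequality give

$$\tfrac12e^{-\kappa\,\mathbb E_PN}\le P(N>T/2)+Q(N\le T/2)\le\frac{2\big(R_T(P)+R_T(Q)\big)}{\Delta T}.$$

Consistency implies $\liminf_T\mathbb E_PN/\log T\ge1/\kappa$. Multiplying by $\Delta^2$ and summing over $U$ proves the theorem. ∎

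## Appendix E. Proof of Theorem 4

Each candidate is obtained by adding one arm either to $\emptyset$ or to a nonempty set $W$ of size at most $m$ with $\nu_W\ge\varepsilon$. There are at most $H/\varepsilon$ such sets $W$, which proves the bound on $M$.

**Step 1: Concentration.** Fix $A$ and a nonempty $U\subseteq A$. The successive observations of $X_U$ are i.i.d., because the decision to observe depends only on the past. Let $Y$ be either $2^{-m}c_{A,U}(X)$ or $\mathbb I\{U\subseteq S\}$. By (1), $|Y|\le1$ and $\mathbb EY^2\le\nu_U$. By Bernstein's inequality, the average $\bar Y$ of the first $j$ observations satisfies

$$|\bar Y-\mathbb EY|\le\sqrt{2\nu_U\ell/j}+2\ell/j$$

with probability at least $1-2e^{-\ell}$. By a union bound over $A$, $U$, $Y$ and $j\le T$, all these inequalities hold with probability at least $1-1/T$. The complementary event contributes at most $1$ to the regret, so we assume that they hold.

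Since $\sqrt{2\nu\xi}\le\nu/2+\xi$, we get $\nu_U\le\nu_U^+\le3\nu_U+12\xi_U$. It follows that

$$0\le c^+_{A,U}-\mathbb Ec_{A,U}\le2^m\big(6\sqrt{\nu_U\xi_U}+14\xi_U\big).\tag{10}$$

For a nonempty $W\subseteq U$, equation (1) gives $|\mathbb Ec_{A,U}|\le2^m\nu_W$. Hence

$$0\le2^m\nu_W^+-\mathbb Ec_{A,U}\le2^m(4\nu_W+12\xi_W).\tag{11}$$

In particular, $I(A)\ge\mathbb Ef_A(X)$ for every $A$.

**Step 2: Charging rounds to candidates.** There are at most $M$ rounds in which $A_t$ contains a candidate that has never been observed. Consider any other round with $\Delta(A_t)>0$, and a nonempty $U\subseteq A_t$.

If $U$ is a candidate, we use (10). Otherwise $U$ contains a minimal set $W$ with $\nu_W<\varepsilon$. This $W$ is a candidate, and we use (11). Summing over $U$ and using optimism, we find a candidate $W\subseteq A_t$ such that

$$\Delta(A_t)\le4^m\big(4\varepsilon+6\sqrt{\nu_W\xi_W}+14\xi_W\big).$$

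Since $4^{m+1}\varepsilon=\Delta/2\le\Delta(A_t)/2$, at least one of the following holds:

$$\Delta(A_t)\le\frac{\alpha_W}{\sqrt{N_W}}\quad\text{with }\alpha_W=24\cdot4^m\sqrt{\nu_W\ell},\qquad\text{or}\qquad\Delta(A_t)\le\frac\alpha{N_W}\quad\text{with }\alpha=56\cdot4^m\ell.$$

We charge the round to $W$.

**Step 3: Counting.** The rounds charged to a given $W$ have distinct values of $N_W\ge1$, and their gaps lie in $[\Delta,1]$. Those of the first type cost at most

$$\sum_{1\le j\le\alpha_W^2/\Delta^2}\frac{\alpha_W}{\sqrt j}\le\frac{2\alpha_W^2}\Delta.$$

Those of the second type cost at most

$$\int_0^{\alpha/\Delta}\Big(1\wedge\frac\alpha z\Big)\,dz=\alpha\log\frac e\Delta.$$

Summing over the candidates gives

$$R_T\le1+M+1152\cdot16^m\ell\,\frac H\Delta+56\cdot4^m\ell\,M\log\frac e\Delta.$$

Since $M\ge1$ and $\ell\ge1$, this implies the stated bound. ∎
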